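# Inference for elastic regression: identifiability, stability and a functional central limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quotient linear regression describes curves modulo re-parametrization through coefficient functions on square-root-velocity level. Each response is aligned separately to its own prediction, so it is unclear whether the coefficients are determined and whether resampling gives valid inference for them. We address both questions in the infinite-dimensional model. Square-integrable coefficients without a straight piece are identified up to one common warping. For regular curves, identification is Lipschitz stable exactly when a pointwise rank condition holds. We then prove that the unpenalized estimator is unique with high probability and satisfies a $\sqrt n$ central limit theorem in $H^1$, and that the bootstrap is consistent. This holds on an open set of distributions whose closure contains every compactly supported distribution with a smooth optimal alignment and the rank condition. The noise need not be small and the model need not be correct. Simultaneous confidence bands and tests follow. The rank condition fails when no covariate has an effect, and there the rate can drop to $n^{-1/4}$.

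## 1 Introduction: Inference for curves modulo re-parametrization

Linear regression owes much of its usefulness to its coefficients, which can be interpreted, tested and given confidence regions. For outlines and trajectories, whose parametrization is arbitrary, the square-root-velocity (SRV) framework of Srivastava et al. (2011) supplies a distance but no linear structure. Steyer, Stöcker and Greven (2023b) obtain a model with coefficients by projecting linear predictors from SRV level to the quotient. They prove set-valued consistency, assess bootstrap procedures by simulation, and leave tests and confidence sets with guarantees as an open problem.

There are two obstacles. First, two predictors define the same regression function whenever they differ by warpings, and these may depend on the covariates in any way. Second, the risk is not convex, its parameter is infinite-dimensional, and each summand is itself an infimum over an infinite-dimensional group.

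Existing results do not remove these obstacles. Steyer et al. (2023a) prove identifiability for individual curves in certain spline spaces. Bhattacharya and Patrangenaru (2005) give limit theorems for means on finite-dimensional manifolds, and Ahidar-Coutrix et al. (2020) give rates for means in metric spaces. Song et al. (2026) develop inference for Fréchet regression, which has no coefficient functions. Chakraborty and Panaretos (2021) obtain asymptotics for registration with amplitude variation of rank one. Within the SRV framework, Raykov et al. (2025) assume second-order smoothness of the aligned loss, and Chabassier et al. (2026) assume uniqueness of the mean shape. Matteo et al. (2026) list even consistency and rates for conditional elastic shape means as open.

To our knowledge, this paper gives the first limit distribution for elastic regression. Uniqueness of the estimator and smoothness of the alignments are proved, with no penalty and no restriction on the warpings. The case without covariates is the elastic mean. The key ingredient is a rigidity property: linearity in the covariates forces separate warpings to agree, and forces approximate ones to agree approximately.

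Section 2 establishes this rigidity. Section 3 develops the limit theory and its consequences for inference, and Section 4 concludes. All proofs are in the appendix.

## 2 The coefficients of the quotient linear model for elastic curves

Functions are defined on $[0,1]$ and take vector or matrix values. We write $a\cdot b$ and $|a|$ for the Euclidean or Frobenius product and norm, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for those of $\mathbb L_2$, and $\|\cdot\|_H$ for the norm of the Sobolev space $H^1$.

Let $\bar\Gamma$ be the set of absolutely continuous non-decreasing maps of $[0,1]$ onto itself, and $\Gamma$ the group of those with $\dot\gamma>0$ a.e. Throughout, $\psi=\sqrt{\dot\gamma}$, and
$$q*\gamma=\psi\,(q\circ\gamma),\qquad \operatorname{dist}(p,q)=\inf_{\gamma\in\Gamma}\|p-q*\gamma\|,\qquad [q]=\{p:\operatorname{dist}(p,q)=0\}.$$
We call $q$ *normalized* if $|q(t)|$ is constant. We use two facts from Bruveris (2016, Corollary 9 and Lemma 11).

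- **(F1)** Each class $[q]$ contains exactly one normalized element $q^\circ$. If $q\ne0$, then $q=q^\circ*\sigma$ with $\sigma(t)=\int_0^t|q|^2/\|q\|^2$.
- **(F2)** If $q\neq0$ a.e., then $[q]=q*\bar\Gamma$.

For covariates $x\in\mathbb R^k$ put $z=(1,x)\in\mathbb R^m$, where $m=k+1$. Collect the coefficients in $B=(\beta_0,\dots,\beta_k)\in\mathbb L_2([0,1],\mathbb R^{d\times m})$, with $d\ge2$. The quotient linear model is $x\mapsto[Bz]$. If $Y$ is the SRV transform of the response and $(Z,Y)\sim P$, its risk is
$$R_P(B)=\mathbb E\operatorname{dist}(Y,BZ)^2 .$$
A warping common to all columns of $B$ changes nothing, so at best $[B]$ can be recovered.

### 2.1 Identifiability

We say that $B$ has a *straight piece* if, on some interval where $B$ is not a.e. zero, all its columns lie a.e. in one fixed line of $\mathbb R^d$.

**Theorem 2.1 (Identifiability).** *Let $B,\tilde B\in\mathbb L_2$ satisfy $[Bz]=[\tilde Bz]$ for all $x\in\mathcal X$. Then $[B]=[\tilde B]$ in each of the following cases.*

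1. *$\mathcal X$ has non-empty interior and $B$ has no straight piece.*
2. *$\mathcal X=I\times D$, where $I$ is an open interval and $D$ affinely spans $\mathbb R^{k-1}$, and $\beta_1$ is non-zero a.e. and has no straight piece.*

No smoothness is required. The second case covers one continuous covariate together with binary ones, as in the hippocampus study of Steyer et al. (2023b). Straight pieces cannot be allowed in general. For a unit vector $w$ and $|x|<1$, the coefficients $(w,tw)$ and $(w,(1-t)w)$ predict the same segments. They are not equivalent, because the ratio of the columns increases for one and decreases for the other.

### 2.2 Stability

Estimation needs a quantitative version of this result. From now on $Z$ has compact support $\mathcal Z$.

**Definition 2.2 (Rank condition).** A continuous $B_0$ is *non-vanishing* if $B_0(t)z\neq0$ on $[0,1]\times\mathcal Z$. It satisfies the *rank condition* if, in addition, for every $t$ and every $h\in\mathbb R^{d\times m}$,
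$$hz\in\mathbb R\,B_0(t)z\ \text{ for all }z\in\mathcal Z\quad\Longrightarrow\quad h\in\mathbb R\,B_0(t).\tag{1}$$

Non-vanishing means that the predicted curves are regular. For $k=0$, condition (1) always holds. The next lemma explains its name.

**Lemma 2.3 (Checking the condition).** *Let $k\ge1$ and let $B_0$ be non-vanishing. If no non-zero quadratic form vanishes on $\mathcal Z$, then (1) is equivalent to $\operatorname{rank}B_0(t)\ge2$. For arbitrary $\mathcal Z$ and $d=2$, it holds if and only if $B_0(t)$ has rank two and no non-zero quadratic form vanishes on $\mathcal Z\cup\ker B_0(t)$.*

The first case includes covariates whose support has interior, and a single covariate with at least three values. Matrices of rank at most one have codimension $(d-1)k$, so a generic smooth $B_0$ avoids them when $(d-1)k\ge2$.

**Theorem 2.4 (Stability).** *Let $B_0$ be Lipschitz and non-vanishing. The rank condition holds if and only if there is $c>0$ with*
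$$\mathbb E\operatorname{dist}(BZ,B_0Z)^2\ \ge\ c\,\operatorname{dist}(B,B_0)^2\qquad\text{for all }B\in\mathbb L_2.\tag{2}$$

On the left of (2), every covariate value has its own warping. On the right there is only one. The estimate is global, and $B$ may be arbitrarily rough.

## 3 Inference for the coefficient functions

### 3.1 Regular distributions

Let $\mathcal W=\mathbb R^m\times C^2([0,1],\mathbb R^d)$, with norm $|z|+\|y\|_{C^2}$. The risk depends on $Y$ only through $[Y]$. Our assumptions therefore concern some choice of representatives, and the observed curves may carry arbitrary parametrizations.

**Definition 3.1 (Regular distribution).** A compactly supported law $P_0$ on $\mathcal W$ is *regular* if there are a normalized $B_0\in C^2$, $B_0\ne0$, and $c>0$ such that

- **(R1)** $\|y*\gamma-B_0z\|^2\ge\|y-B_0z\|^2+c\|\psi-1\|^2$ for all $(z,y)\in\operatorname{supp}P_0$ and $\gamma\in\Gamma$;
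- **(R2)** $R_{P_0}(B)\ge R_{P_0}(B_0)+c\operatorname{dist}(B,B_0)^2$ for all $B\in\mathbb L_2$.

Theorem 2.4 makes these growth conditions almost automatic. Call a compactly supported law $P$ on $\mathcal W$ *jointly aligned* to $B_0\in C^2$ if $\mathbb E\|Y-B_0Z\|^2=\inf_BR_P(B)$. This says only that the population problem has a smooth solution and that $Y$ is the aligned response. If $B_0$ is non-vanishing, a common $C^3$ warping normalizes it.

**Theorem 3.2 (Regularity).** *Let the law of $(Z,Y)$ be jointly aligned to a normalized $B_0$ satisfying the rank condition. Then for every $\theta\in[0,1)$ the law of $\big(Z,\ B_0Z+\theta(Y-B_0Z)\big)$ is regular.*

Thus shrinking the residuals by an arbitrarily small proportion gives regularity, however large they are. The shrinking device adapts the extendable geodesics of Ahidar-Coutrix et al. (2020). On its own it controls only the predictions, and (2) transfers this control to the coefficients.

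### 3.2 A functional central limit theorem

Two laws on $\mathcal W$ are *$\varepsilon$-close* if they can be coupled at distance at most $\varepsilon$ almost surely. Let $P_n$ be the empirical law of $n$ independent draws $(Z_i,Y_i)$ from $P$. Let $P_n^*$ be that of $n$ draws with replacement from this sample.

**Theorem 3.3 (Limit distribution and bootstrap).** *For every regular $P_0$ there are $\varepsilon,c_1>0$ such that the following holds for all compactly supported $P$ that are $\varepsilon$-close to $P_0$.*

1. *For $Q=P$, and for $Q=P_n,P_n^*$ outside an event of probability exponentially small in $n$, the risk $R_Q$ has exactly one normalized minimizer $B_Q$ in $\mathbb L_2$. It lies in $H^1$, and*
$$R_Q(B)\ge R_Q(B_Q)+c_1\operatorname{dist}(B,B_Q)^2\qquad\text{for all }B\in\mathbb L_2.\tag{3}$$
*For $Q$-almost every $(z,y)$, the class $[y]$ has a unique element closest to $B_Qz$.*
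2. *Write $\hat B_n=B_{P_n}$, and let $e_i$ be the element of $[Y_i]$ closest to $B_PZ_i$, minus $B_PZ_i$. There is a bounded invertible operator $J_P$ on $H^1$ such that*
$$\sqrt n(\hat B_n-B_P)=\frac1{\sqrt n}\sum_{i=1}^nJ_P^{-1}(e_iZ_i^\top)+o_p(1)\ \rightsquigarrow\ \mathbb G\quad\text{in }H^1,$$
*where $\mathbb G$ is a centred Gaussian element.*
3. *With $\hat B_n^*=B_{P_n^*}$, the conditional law of $\sqrt n(\hat B_n^*-\hat B_n)$ converges weakly in probability to the law of $\mathbb G$.*

By Theorem 3.2, these conclusions hold on an open set of laws whose closure contains every jointly aligned law with the rank condition. In particular, taking $\theta=0$, they hold for $Y=B_0Z+E$ whenever $B_0\in C^2$ satisfies the rank condition and $E$ ranges in a sufficiently small compact subset of $C^2$. The error $E$ need not be centred, aligned or independent of $Z$. As usual under misspecification, the target is the risk minimizer $B_P$.

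### 3.3 Confidence bands and tests

In practice one normalizes each fitted coefficient matrix by (F1). This removes the warping variability that Steyer et al. (2023b) observe among bootstrapped spline coefficients. Below, $\beta_j$, $\hat\beta_j$, $\hat\beta_j^*$ and $\mathbb G_j$ are the columns of $B_P$, $\hat B_n$, $\hat B_n^*$ and $\mathbb G$.

**Corollary 3.4 (Inference).** *In the setting of Theorem 3.3 the following hold.*

1. *Let $I\subseteq[0,1]$ be an interval on which $\mathbb G_j$ is not a.s. zero. Let $\hat c$ be the conditional $(1-\alpha)$-quantile of $\sup_I|\hat\beta_j^*-\hat\beta_j|$. Then*
$$\mathbb P\big(|\hat\beta_j(t)-\beta_j(t)|\le\hat c\ \text{ for all }t\in I\big)\to1-\alpha .$$
2. *Let $X'$ be a further bounded covariate, and suppose that $(B_P,0)$ minimizes the risk of the enlarged model. Put $T_n=n^{-1}\sum_i\hat e_iX_i'$, where $\hat e_i$ are the aligned residuals from $\hat B_n$. Then $\sqrt n\,T_n$ has a centred Gaussian limit in $H^1$, and its bootstrap analogue $\sqrt n(T_n^*-T_n)$ has the same conditional limit.*
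3. *Every normalized $\tilde B_n$ with $R_{P_n}(\tilde B_n)\le\inf R_{P_n}+o_p(1/n)$ satisfies $\|\tilde B_n-\hat B_n\|=o_p(n^{-1/2})$. This includes the normalized minimizer over linear splines with knot spacing $o(n^{-1/2})$.*

Inverting the band in part 1 tests whether a covariate acts on a given part of the curve. The test in part 2 needs assumptions only on the smaller model.

Validating such procedures by simulation requires random curves with a known conditional Fréchet mean. Steyer et al. (2023b) note the lack of such distributions, and Matteo et al. (2026) sample along a single geodesic. Our proof yields an infinite-dimensional family.

**Corollary 3.5 (A generative model).** *Let $B_0\in C^2$ be non-vanishing and put $p=B_0Z$. There is $\varepsilon>0$ with the following property. If a random function $e$ satisfies $\|e\|_H\le\varepsilon$, $\mathbb E(e\mid Z)=0$ and $e\cdot\dot p=\dot e\cdot p$, then $[p]$ is a.s. the unique conditional Fréchet mean of $[p+e]$ given $Z$.*

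The last constraint is solved by $e=\nu+\big(a+2\int_0^t\nu\cdot\dot p/|p|^2\big)p$, for any scalar $a$ and any $\nu\in H^1$ pointwise orthogonal to $p$.

### 3.4 Side-remark on the hypothesis of no effect

If all slopes vanish, $B_0$ has rank one and Theorem 3.2 does not apply. The conclusion of Theorem 3.3 can then fail for arbitrarily small, smooth noise.

**Theorem 3.6 (A slower rate at the global null).** *Let $q$ be continuous with $\|q\|=1$, let $X$ be uniform on $[-1,1]$, and let $Y=\lambda q$. Here $\lambda$ is independent of $X$, positive and bounded, with mean $1$ and variance $\sigma^2>0$. Then $[(q,0)]$ is the unique risk minimizer. Every $\tilde B_n$ with $R_{P_n}(\tilde B_n)\le\inf R_{P_n}+o_p(1/n)$ satisfies*
$$\sqrt n\,\|\tilde\beta_1\|^2\ \rightsquigarrow\ \max(\zeta,0),\qquad\zeta\sim\mathcal N(0,45\sigma^2).$$

The slope thus converges at rate $n^{-1/4}$ and has no Gaussian limit. The global null can instead be tested by Corollary 3.4(2) with $k=0$.

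## 4 Conclusion and Outlook

The coefficients of elastic regression are determined up to one common warping. Under the rank condition, and apart from boundary cases, they support the same kind of inference as the coefficients of a functional linear model.

The limit theory concerns global risk minimizers for fully observed open curves whose SRV transforms range in a compact subset of $C^2$. Sparse sampling, closed curves and unbounded noise are not covered. Simple regression for planar curves is also special. There $\det B_0(t)$ can change sign in a way that persists under perturbation, so that (2) fails, and the rate in this case remains open.

## A Proofs and Computations

Constants $C$ may change from line to line.

### A.1 Proof of Theorem 2.1

We start with case 1. By (F1) we may assume $|B|\equiv b$ and $|\tilde B|\equiv\tilde b$, since normalizing creates no straight piece. For a vector-valued $q\in\mathbb L_2$ put
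$$M_q(s)=\int_0^sqq^\top,\qquad\ell_q(s)=\operatorname{tr}M_q(s).$$

*Step 1: polynomial invariants.* The increments of $M_q$ are positive semidefinite. Hence $M_q=\mu_q\circ\ell_q$ for a Lipschitz function $\mu_q$ on $[0,\|q\|^2]$ with $\mu_q(0)=0$. By substitution and (F1), the moments
$$\int_0^1\ell_q^{\,j}\,qq^\top=\int_0^{\|q\|^2}u^j\dot\mu_q(u)\,du,\qquad j\ge0,$$
depend only on $[q]$. They determine $\|q\|$ and $\mu_q$.

For $q=Bz$ these moments are homogeneous polynomials in $z$. They agree with those of $\tilde Bz$ on an open cone, and hence for all $z\in\mathbb R^m$. Thus $b=\tilde b$, and we may assume $b>0$. Moreover, for all $z\in\mathbb R^m$ and all $s,t$,
$$\Delta_{s,t}(z):=\ell_{Bz}(s)-\ell_{\tilde Bz}(t)=0\quad\Longrightarrow\quad M_{Bz}(s)=M_{\tilde Bz}(t).\tag{4}$$

*Step 2: a fact on quadratic forms.* If $\Delta$ is indefinite and a quadratic form $\kappa$ vanishes wherever $\Delta$ does, then $\kappa$ is a multiple of $\Delta$. Indeed, let $\Delta(z_+)>0>\Delta(z_-)$. In the plane spanned by $z_\pm$, the form $\Delta$ has two distinct null lines, so $\kappa$ is proportional to $\Delta$ there. Hence $\kappa/\Delta$ has the same value at every $z_+$ and every $z_-$. Applying this to squares of linear forms shows that the null vectors of $\Delta$ span $\mathbb R^m$.

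*Step 3: no $\Delta_{s,t}$ with $0<s,t<1$ is indefinite.* Otherwise there are an open rectangle $I\times I'$ and a vector $z_0$ such that $\Delta_{s,t}$ is indefinite and $\Delta_{s,t}(z_0)\ne0$ throughout the rectangle. By (4) and Step 2, applied entrywise,
$$M_{Bz}(s)-M_{\tilde Bz}(t)=\Delta_{s,t}(z)\,\Theta(s,t)\qquad\text{for all }z,$$
with a matrix $\Theta(s,t)$ that does not depend on $z$.

Let $s\in I$ be a Lebesgue point of all products of entries of $B$. Taking $z=z_0$ shows that $\Theta(\cdot,t)$ is differentiable at $s$. Differentiating the identity at a null vector $z$ of $\Delta_{s,t}$ gives
$$(B(s)z)(B(s)z)^\top=|B(s)z|^2\,\Theta(s,t).$$
The null vectors span $\mathbb R^m$ and $B(s)\neq0$. So $\Theta(s,t)$ has rank one, and its range is the range of $B(s)$. This holds for a.e. $s\in I$ and all $t\in I'$.

Symmetrically, the range of $\Theta(s,t)$ is that of $\tilde B(t)$ for a.e. $t\in I'$ and all $s\in I$. Fixing one such $t$ shows that the range of $B(s)$ is a fixed line for a.e. $s\in I$. This is a straight piece, a contradiction.

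*Step 4: conclusion.* The form $\Delta_{s,s}$ is semidefinite and has trace $(b^2-\tilde b^2)s=0$, so it vanishes. For $x\in\mathcal X$, the functions $Bz$ and $\tilde Bz$ therefore have the same class and the same $\ell$. By (F1) they are equal, and thus $B=\tilde B$.

For case 2, put $b_w=\beta_0+\sum_{j\ge2}w_j\beta_j$ for $w=(w_2,\dots,w_k)\in D$. Case 1 with $k=1$ and (F2) give $(\tilde b_w,\tilde\beta_1)=(b_w,\beta_1)*\sigma_w$ with $\sigma_w\in\bar\Gamma$. The identity $\ell_{\tilde\beta_1}=\ell_{\beta_1}\circ\sigma_w$ shows that $\sigma_w=\sigma$ does not depend on $w$, because $\ell_{\beta_1}$ is strictly increasing. As $D$ spans affinely, $\tilde B=B*\sigma$. ∎

### A.2 Proof of Lemma 2.3 and Theorem 2.4

*Proof of the lemma.* If $B_0(t)$ has rank one, any non-proportional $h$ with the same range violates (1). Otherwise regard the rows $b_i$ of $B_0(t)$ and $h_i$ of $h$ as linear forms, with $b_1,b_2$ independent. The premise of (1) says that all forms $h_ib_j-h_jb_i$ vanish on $\mathcal Z$. If they vanish identically, then $b_1$ divides $h_1$, so $h_1=\lambda b_1$ and $h=\lambda B_0(t)$. This proves the first claim. The second follows because the forms $h_1b_2-h_2b_1$ are exactly the quadratic forms vanishing on $\ker B_0(t)$. ∎

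*Sufficiency in the theorem.* We first show that for all $s\in[0,1]$, all matrices $h$ and all square-integrable random variables $a\ge0$,
$$\big|h-(\mathbb Ea^2)^{1/2}B_0(s)\big|^2\le C\varrho^2,\qquad\varrho^2:=\mathbb E|aB_0(s)Z-hZ|^2.\tag{5}$$
Write $h=\lambda B_0(s)+h^\perp$ with $h^\perp\cdot B_0(s)=0$. By (1) and compactness, the component of $h^\perp Z$ orthogonal to $B_0(s)Z$ has second moment at least $|h^\perp|^2/C$. Hence $|h^\perp|\le C\varrho$. As $|B_0(s)Z|$ is bounded below, it follows that $\mathbb E(a-\lambda)^2\le C\varrho^2$. Finally, $a\geq0$ implies $((\mathbb Ea^2)^{1/2}-\lambda)^2\le2\,\mathbb E(a-\lambda)^2$. This proves (5).

Let $\gamma\in\Gamma$ be a measurable function of $Z$ with countably many values, and put $r=(B_0Z)*\gamma-BZ$. By separability, the infimum of $\mathbb E\|r\|^2$ over such $\gamma$ is the left side of (2). Define
$$\bar\gamma=\mathbb E\gamma\in\Gamma,\qquad\bar\psi^2=\dot{\bar\gamma}=\mathbb E\psi^2,\qquad U(t)=\int_0^t|B-B_0*\bar\gamma|^2 .$$
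Apply (5) with $s=\bar\gamma(t)$, $a=\psi(t)$ and $h=B(t)$. Since $B_0$ is Lipschitz,
$$\dot U(t)\le C\,\mathbb E|r(t)|^2+C\,\mathbb E\big[\psi(t)^2|\gamma(t)-\bar\gamma(t)|^2\big].$$

The functions $(B_0Z)*\gamma$ and $(B_0Z)*\bar\gamma$ have bounded norms and differ by $r+(B-B_0*\bar\gamma)Z$. Their squared norms on $[0,t]$ are $\ell_{B_0Z}(\gamma(t))$ and $\ell_{B_0Z}(\bar\gamma(t))$, and the slope of $\ell_{B_0Z}$ is bounded below. Therefore
$$|\gamma(t)-\bar\gamma(t)|\le C\big(\|r\|+U(t)^{1/2}\big).$$
Combining the two bounds gives
$$\dot U\le C\,\mathbb E|r|^2+C\,\mathbb E\big[\psi^2\|r\|^2\big]+C\bar\psi^2U.$$
Since $\int\psi^2=\int\bar\psi^2=1$, Gronwall's inequality yields $\operatorname{dist}(B,B_0)^2\le U(1)\le C\,\mathbb E\|r\|^2$.

*Necessity.* Suppose $hz=a(z)B_0(t_0)z$ on $\mathcal Z$, with $h\notin\mathbb RB_0(t_0)$. Then $a$ is bounded. Take a smooth $\varphi$ with $\int\varphi=0$ and $\|\varphi\|=1$, supported in an interval of small length $\tau$ containing $t_0$. Put $B_s=B_0+s\varphi h$. Below, $s>0$ is small depending on $\tau$, and the constants depend on neither.

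The warping with $\dot\gamma=1+2sa(z)\varphi$ satisfies $\|\gamma-\mathrm{id}\|_\infty\le Cs\sqrt\tau$ and $\psi=1+sa(z)\varphi+o(s)$. It shows that $\operatorname{dist}(B_sz,B_0z)\le Cs\sqrt\tau$ on $\mathcal Z$.

Now take any $\gamma\in\Gamma$ and put $\delta=\|B_s-B_0*\gamma\|$. Comparing squared norms on $[0,t]$ as above gives $\|\gamma-\mathrm{id}\|_\infty\le C(\delta+s\sqrt\tau)$. Consider the components pointwise orthogonal to $B_0(t)$. That of $B_s$ has norm at least $s/C$, and that of $B_0*\gamma$ has norm at most $C\|\gamma-\mathrm{id}\|_\infty$. Hence $s\le C(\delta+s\sqrt\tau)$, so $\operatorname{dist}(B_s,B_0)\ge s/C$ for small $\tau$. Letting $\tau\to0$ contradicts (2). ∎

### A.3 Warping estimates and proof of Theorem 3.2

For $f,g\in H^1$ define the function $\{f,g\}=f\cdot\dot g-\dot f\cdot g$.

**Lemma A.1.** *Let $f,g\in H^1$ and $\gamma\in\Gamma$, and put $v=\gamma-\mathrm{id}$ and $u=\|\psi-1\|$.*

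- *(a) $\|g*\gamma-g\|\le C\|g\|_Hu$.*
- *(b) $\big|\langle f,g*\gamma-g\rangle-\frac12\int v\{f,g\}\big|\le C\|f\|_H\|g\|_Hu^2$.*
- *(c) If $|g|\ge b>0$, then $u\le C'\|g*\gamma-g\|$.*
- *(d) If $|g|\equiv b>0$, then $\|p-g\|\le C'\big(\operatorname{dist}(p,g)+\||p|-a\|\big)$ for all $p\in\mathbb L_2$ and all constants $a\ge0$.*

*Here $C$ is absolute, and $C'$ depends only on $b$ and a bound for $\|g\|_H$.*

*Proof.* We have $\|v\|_\infty\le\int|\psi^2-1|\le2u$. For $s$ between $t$ and $\gamma(t)$,
$$|g(s)-g(t)|\le\omega(t):=\int_{|s'-t|\le\|v\|_\infty}|\dot g(s')|\,ds'.$$
Young's inequality gives $\|\omega\|\le2\|v\|_\infty\|\dot g\|$. Now (a) follows from
$$g*\gamma-g=(\psi-1)(g\circ\gamma)+(g\circ\gamma-g).\tag{6}$$

For (b), write $g*\gamma-g=(\psi^2g\circ\gamma-g)-(\psi-1)\,g*\gamma$. Let $\simeq$ denote equality up to the claimed error. Integration by parts gives
$$\langle f,\psi^2g\circ\gamma-g\rangle=-\int_0^1\dot f(t)\cdot\Big(\int_t^{\gamma(t)}g\Big)dt\simeq-\int v\,\dot f\cdot g.$$
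By (a) and the identity $\psi-1=\frac12\dot v-\frac12(\psi-1)^2$,
$$\langle(\psi-1)f,g*\gamma\rangle\simeq\tfrac12\int\dot v\,f\cdot g=-\tfrac12\int v\,(\dot f\cdot g+f\cdot\dot g).$$
Subtracting proves (b).

For (c), comparing squared norms on $[0,t]$ gives $b^2\|v\|_\infty\le2\|g\|\,\|g*\gamma-g\|$. By (6), $bu\le\|g*\gamma-g\|+\|\omega\|$, and the claim follows.

For (d), put $\eta=\|p-g*\gamma\|+\||p|-a\|$. Then $\|b\psi-a\|\le\eta$, so $|b-a|\le\eta$ and $bu\le2\eta$. Apply (a) and take the infimum over $\gamma$. ∎

*Proof of Theorem 3.2.* Joint alignment implies that $B_0$ minimizes $R_P$. It also implies $\operatorname{dist}(y,p)=\|y-p\|$ for $p=B_0z$, almost surely and hence on the support.

The expression $\|y*\gamma-q\|^2-\|y-p\|^2$ is affine in $y$. For $y_\theta=\theta y+(1-\theta)p$ we therefore have
$$\|y_\theta*\gamma-q\|^2-\|y_\theta-p\|^2=\theta\big(\|y*\gamma-q\|^2-\|y-p\|^2\big)+(1-\theta)\|p*\gamma-q\|^2 .$$
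With $q=p$, Lemma A.1(c) gives (R1). With $q=Bz$, take the infimum over $\gamma$ and then expectations. The first term on the right contributes at least $0$. By (2), the second contributes at least $(1-\theta)c\operatorname{dist}(B,B_0)^2$. This is (R2). ∎

### A.4 Nearby stationary points are global minimizers

**Lemma A.2 (Comparison).** *Let $(Z,Y)\sim P_0$ and $B_0$ be as in Definition 3.1, except that $|B_0|$ need only be bounded away from zero. There are $\varepsilon_1,c_1>0$ with the following property. Let $B'\in H^1$, and let $Z',Y',\rho$ be random variables on the same probability space with $\mathbb E\rho=1$ and*
$$|Z'-Z|+\|Y'-Y\|_H+|\rho-1|+\|B'-B_0\|_H\le\varepsilon\le\varepsilon_1\quad\text{a.s.}$$
*Suppose that $e'=Y'-B'Z'$ satisfies*
$$\{e',Y'\}=0\ \text{ a.s.},\qquad\mathbb E[\rho\,e'Z'^\top]=0.\tag{7}$$
*Then $Y'$ is a.s. the unique element of $[Y']$ closest to $B'Z'$, and*
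$$\mathbb E[\rho\operatorname{dist}(Y',BZ')^2]\ge\mathbb E[\rho\|e'\|^2]+c_1\operatorname{dist}(B,B')^2\qquad\text{for all }B\in\mathbb L_2.$$
*The constants depend only on $c$, a lower bound for $|B_0|$, and upper bounds for $|Z|$, $\|Y\|_H$ and $\|B_0\|_H$.*

*Proof.* The unperturbed residual $e=Y-B_0Z$ also satisfies (7), with weight one. The first equation follows from (R1) and Lemma A.1(a,b), on taking $\gamma=\mathrm{id}+sv$ with $v\in C_c^\infty(0,1)$ and letting $s\to0$ from both sides. The second is the normal equation of least squares, because $\mathbb E\|Y-BZ\|^2\ge R_{P_0}(B)\ge\mathbb E\|e\|^2$ for all $B$.

For $h\in\mathbb L_2$ and $\gamma\in\Gamma$, put $D=Y*\gamma-Y$ and
$$\Lambda=\|D-hZ\|^2+2\langle e,D\rangle=\|Y*\gamma-(B_0+h)Z\|^2-\|e\|^2+2\langle e,hZ\rangle .$$
Define $\Lambda'$ in the same way from $Z',Y',B'$. By (7), $\langle e,D\rangle$ and $\langle e',D'\rangle$ are the values at $(e,Y)$ and $(e',Y')$ of the bilinear remainder in Lemma A.1(b). Parts (a) and (b) therefore give
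$$|\rho\Lambda'-\Lambda|\le C\varepsilon(\|h\|^2+u^2).$$
For $h=0$, this and (R1) give $\rho\Lambda'\ge(c-C\varepsilon)u^2$. Together with part (a), this proves the claim on the closest element.

For general $h$, (R1) gives $\Lambda\ge cu^2-Cu\|h\|\ge\frac c2u^2-C\|h\|^2$. Eliminating $u^2$, we obtain a constant $C_0$ with
$$\rho\Lambda'\ge(1-C_0\varepsilon)\Lambda-C\varepsilon\|h\|^2 .$$
Take the infimum over $\gamma$ and then expectations. The terms $\langle e,hZ\rangle$ and $\rho\langle e',hZ'\rangle$ have mean zero. For $C_0\varepsilon\le\frac12$, (R2) yields
$$\mathbb E[\rho\operatorname{dist}(Y',(B'+h)Z')^2]-\mathbb E[\rho\|e'\|^2]\ge\tfrac c2\operatorname{dist}(B_0+h,B_0)^2-C\varepsilon\|h\|^2.\tag{8}$$

Next, for any $\gamma$ put $\delta=\|B_0+h-B_0*\gamma\|$. Lemma A.1(c) gives $u\le C(\delta+\|h\|)$. Part (a), applied to $B'-B_0$, gives $\|B'+h-B'*\gamma\|\le\delta+C\varepsilon u$. For small $\varepsilon$ it follows that
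$$\operatorname{dist}(B'+h,B')\le2\operatorname{dist}(B_0+h,B_0)+C\varepsilon\|h\|.$$
So the right side of (8) is at least $\frac c{16}\operatorname{dist}(B'+h,B')^2-C\varepsilon\|h\|^2$.

Finally take $h=B*\sigma-B'$ with $\sigma\in\Gamma$. In the resulting inequality only $\|h\|$ depends on $\sigma$, and its infimum is $\operatorname{dist}(B,B')$. The claim follows with $c_1=c/32$. ∎

### A.5 Proof of Theorem 3.3

We construct a stationary point in $H^1$ and then apply Lemma A.2.

Let $\mathcal S$ be the class of operators $N+S$, where $N$ is multiplication by a matrix function with entries in $H^1$, and $S:\mathbb L_2\to H^1$ is bounded. We use the norm $\|N\|_H+\|S\|$. Such operators are bounded on both $\mathbb L_2$ and $H^1$. The class is closed under products, and its square members form a Banach algebra.

**Lemma A.3.** *If $L\in\mathcal S$ and $\langle Lh,h\rangle\ge c\|h\|^2$ for all $h\in H^1$, with $c>0$, then $L$ has an inverse in $\mathcal S$.*

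*Proof.* The inequality extends to $\mathbb L_2$, where $L$ is invertible by the Lax–Milgram theorem. Take $h=|I|^{-1/2}1_Ia$, with $a$ constant and the interval $I$ shrinking to $t$. Then $|\langle Sh,h\rangle|\le\|Sh\|_\infty\int|h|\to0$, so $a\cdot N(t)a\ge c|a|^2$. Thus $N^{-1}$ has entries in $H^1$, and $L^{-1}=N^{-1}-N^{-1}SL^{-1}\in\mathcal S$. ∎

*Step 1: smooth alignment.* Let $K=\operatorname{supp}P_0$ and $\Pi\xi=\xi-\int\xi$. For small scalar $\xi\in H^1$ define $\gamma=\gamma_\xi$ by $\dot\gamma=1+\Pi\xi$. For $w=(z,y)\in\mathcal W$, $B\in H^1$ and $p=Bz$, consider
$$g(\xi)=\|y*\gamma_\xi-p\|^2+\Big(\int\xi\Big)^2 .$$
Integration by parts shows that its derivative is $\eta\mapsto\langle G,\eta\rangle$, where
$$G(\xi,B,w)=\Pi\Big(2\int_0^{\,\cdot}\psi\,p\cdot(\dot y\circ\gamma)-\frac{p\cdot(y\circ\gamma)}\psi\Big)+2\int\xi .$$
The map $(\xi,y)\mapsto\dot y\circ\gamma$ is $C^1$ into $C^0$. Also $y\circ\gamma=y(0)+\int_0^{\,\cdot}\psi^2\,\dot y\circ\gamma$, and $H^1$ is a Banach algebra. Hence $G$ and $y*\gamma_\xi$ are $C^1$ maps into $H^1$.

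At $\xi=0$, with $V=\int_0^{\,\cdot}\Pi\eta$, the derivatives are
$$\begin{aligned}
D_\xi G\,\eta&=\Pi\Big(\tfrac12(p\cdot y)\Pi\eta-(p\cdot\dot y)V+\int_0^{\,\cdot}\big((p\cdot\dot y)\Pi\eta+2(p\cdot\ddot y)V\big)\Big)+2\int\eta,\\
D_BG\,h&=\Pi\Big(2\int_0^{\,\cdot}hz\cdot\dot y-hz\cdot y\Big),\\
D_\xi(y*\gamma_\xi)\,\eta&=\tfrac12y\,\Pi\eta+\dot y\,V.
\end{aligned}$$
All three belong to $\mathcal S$ and depend continuously on $w$.

For $B=B_0$ and $w\in K$, (R1) gives
$$g(s\eta)-g(0)\ge s^2\Big(\tfrac c4\|\Pi\eta\|^2+\big(\textstyle\int\eta\big)^2\Big)+o(s^2).$$
So $G=0$ there, and $D_\xi G$ is invertible by Lemma A.3. Apply the implicit function theorem along the compact set $K$. It gives a $C^1$ solution $\xi(B,w)$ of $G=0$ on a neighbourhood of $\{B_0\}\times K$ in $H^1\times\mathcal W$, vanishing on $\{B_0\}\times K$.

Put $A(B,w)=y*\gamma_{\xi(B,w)}$. This map is $C^1$ into $H^1$. For $w\in K$ we have $A(B_0,w)=y$, and $D_BA(B_0,w)\in\mathcal S$ depends continuously on $w$.

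Integrating $G=0$ over $t$ gives $\int\xi=0$. Differentiating it in $t$ gives $\frac{d}{dt}(p\cdot A/\psi^2)=2\psi\,p\cdot(\dot y\circ\gamma)$. Since $\dot A=(\dot\psi/\psi)A+\psi^3\,\dot y\circ\gamma$, this is the identity
$$\{Bz,A(B,w)\}=0.\tag{9}$$

*Step 2: an estimating equation with invertible derivative.* Define
$$\Phi(B,w)=(Bz-A(B,w))z^\top+(|B|^2-\|B\|^2)B,\qquad F_Q(B)=\int\Phi(B,w)\,dQ(w).$$
The second term will enforce the normalization. By the normal equation, $F_{P_0}(B_0)=0$. The derivative at this point is $J=J_1+J_2\in\mathcal S$, where
$$J_1h=\mathbb E[(hZ-D_BA\,h)Z^\top],\qquad J_2h=2\,\Pi(B_0\cdot h)\,B_0 .$$

Fix $h\in H^1$. Put $B_s=B_0+sh$ and $\phi(s)=\mathbb E\|A(B_s,W)-B_sZ\|^2$, where $W=(Z,Y)\sim P_0$. Because $G=0$ and $\int\xi=0$, we have $\phi'(s)=2\,\mathbb E\langle B_sZ-A(B_s,W),hZ\rangle$. Therefore
$$\phi(s)=R_{P_0}(B_0)+s^2\langle J_1h,h\rangle+o(s^2).$$
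As $\phi(s)\ge R_{P_0}(B_s)$, (R2) gives $c\operatorname{dist}(B_s,B_0)^2\le s^2\langle J_1h,h\rangle+o(s^2)$. With $b=|B_0|$ and $a=b+s\langle B_0,h\rangle/b$, we also have
$$\big\||B_s|-a\big\|^2=\frac{s^2}{2b^2}\langle J_2h,h\rangle+o(s^2).$$
Lemma A.1(d) now gives $\|h\|^2\le C\langle Jh,h\rangle$. By Lemma A.3, $J$ is invertible on $H^1$.

*Step 3: existence and global optimality.* Call $Q$ *$\varepsilon$-near* $P_0$ if $Q(\cdot)=\mathbb E[\rho\,1\{W'\in\cdot\}]$ for random variables with $W\sim P_0$, $\|W'-W\|_{\mathcal W}\le\varepsilon$ and $|\rho-1|\le\varepsilon$. This extends closeness by allowing a reweighting.

Both $\Phi$ and $D_B\Phi$ are continuous, and $K$ is compact. Hence there is a closed ball $\mathcal B\subset H^1$ around $B_0$ on which $\|DF_Q-J\|\le1/(2\|J^{-1}\|)$ in operator norm, for all such $Q$ and all small $\varepsilon$. Moreover $F_Q(B_0)\to0$ uniformly as $\varepsilon\to0$. So $B\mapsto B-J^{-1}F_Q(B)$ is a $\frac12$-contraction of $\mathcal B$. Its fixed point $B_Q$ is a zero of $F_Q$ and satisfies
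$$\|B_Q-B\|_H\le2\|J^{-1}\|\,\|F_Q(B)\|_H\qquad\text{for all }B\in\mathcal B.\tag{10}$$

Let $\Psi=\int(B_Qz-A(B_Q,w))z^\top dQ$ and $\mu=|B_Q|^2-\|B_Q\|^2$, so that $\Psi=-\mu B_Q$. By (9),
$$0=\int\{B_Qz-A,B_Qz\}\,dQ=\{\Psi,B_Q\}=\dot\mu\,|B_Q|^2 .$$
Since $B_Q$ is uniformly close to $B_0$, it does not vanish. So $\mu$ is constant, and it has integral zero. Thus $B_Q$ is normalized and $\Psi=0$.

Consequently (7) holds for $B'=B_Q$ and $Y'=A(B_Q,W')$. For small $\varepsilon$, Lemma A.2 applies. It shows that $A(B_Q,w)$ is the unique closest element and gives (3). By (F1), $B_Q$ is the only normalized minimizer.

*Step 4: empirical laws.* Let $P$ be $\varepsilon$-close to $P_0$, through a coupling $(W,W')$. Partition $\operatorname{supp}P$ into finitely many Borel cells of diameter at most $\varepsilon$. Cells of probability zero a.s. contain no sample point. Let $Q$ be $P_n$ or $P_n^*$. By Hoeffding's inequality, all other cells $O$ satisfy $|Q(O)/P(O)-1|\le\varepsilon$, outside an event of exponentially small probability.

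Given $W'\in O$, draw $W''$ from $Q(\cdot\mid O)$ and put $\rho=Q(O)/P(O)$. This shows that $Q$ is $2\varepsilon$-near $P_0$. Step 3 now proves part 1.

*Step 5: the limit.* The function $\Phi(B_P,\cdot)$ is bounded in the Hilbert space $H^1$, is centred under $P$, and equals $-e_iZ_i^\top$ at the $i$-th observation. Hence $F_Q(B_P)=O_p(n^{-1/2})$ for $Q=P_n$ and $Q=P_n^*$. By (10), $B_Q-B_P=O_p(n^{-1/2})$.

The derivative $D_B\Phi$ is continuous, and $\{B_P\}\times\operatorname{supp}P$ is compact. Using finer partitions, we see that $DF_Q$ converges in probability to $J_P:=DF_P(B_P)$, in operator norm and uniformly on the segment from $B_P$ to $B_Q$. The operator $J_P$ is invertible by the bound in Step 3. Expanding $F_Q(B_Q)=0$ gives
$$B_Q-B_P=-J_P^{-1}F_Q(B_P)+o_p(n^{-1/2}).\tag{11}$$
Means of bounded i.i.d. elements of a separable Hilbert space satisfy the central limit theorem, and their bootstrap is consistent (Giné and Zinn, 1990). Part 2 follows from (11) for $P_n$. Part 3 follows by subtracting this from (11) for $P_n^*$. ∎

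### A.6 Proof of Corollaries 3.4 and 3.5

For part 1, the supremum over $I$ is a continuous seminorm on $H^1$. Such a seminorm of a centred Gaussian element has a continuous distribution function unless it is a.s. zero (Tsirelson, 1975). Parts 2 and 3 of Theorem 3.3 then give the stated coverage.

For part 2, let $e$ be the aligned population residual. The quantity $\mathbb E\|e-\beta X'\|^2$ is at least the enlarged risk at $(B_P,\beta)$, which is at least $\mathbb E\|e\|^2$. So $\mathbb E[eX']=0$. Expand $\hat e_i=A(\hat B_n,W_i)-\hat B_nZ_i$ around $B_P$. With $Lh=\mathbb E[X'(D_BA(B_P,W)h-hZ)]$, this gives
$$T_n=\frac1n\sum_i\big(e_iX_i'+LJ_P^{-1}(e_iZ_i^\top)\big)+o_p(n^{-1/2}).$$
By (11), the same expansion holds for the resample. We conclude as in Step 5.

For part 3, combine (3) with Lemma A.1(d). If $S$ is the linear spline interpolating $\hat B_n$ with spacing $\tau$, the normal equation gives
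$$R_{P_n}(S)-R_{P_n}(\hat B_n)\le\frac1n\sum_i\|(S-\hat B_n)Z_i\|^2\le C\tau^2\|\hat B_n\|_H^2 ,$$
which is $o_p(1/n)$ for $\tau=o(n^{-1/2})$.

For Corollary 3.5, condition on $Z=z$ and consider the model without covariates. The point mass at $(1,p)$, with coefficient $p$, satisfies (R2) trivially and (R1) by Lemma A.1(c). The constants are uniform in $z$. Apply Lemma A.2 with $B'=p$, $Y'=p+e$ and $\rho=1$. Condition (7) holds because $\{e,p+e\}=\{e,p\}=0$ and $e$ is conditionally centred. ∎

### A.7 Proof of Theorem 3.6

Let $\Sigma=\int B^\top B$ and $f_\Sigma(x)=(z^\top\Sigma z)^{1/2}=\|Bz\|$. Then $\operatorname{dist}(\lambda q,Bz)\ge|\lambda-f_\Sigma(x)|$, and so
$$R_P(B)\ge\sigma^2+\mathbb E(1-f_\Sigma(X))^2,\qquad R_{P_n}(B)\ge S_n(\Sigma):=\frac1n\sum_i(\lambda_i-f_\Sigma(X_i))^2 .$$
Since $R_P((q,0))=\sigma^2$, a minimizer has $\Sigma=\Sigma_0:=\operatorname{diag}(1,0)$, and thus $\beta_1=0$. Its risk is then $\sigma^2+\operatorname{dist}(q,\beta_0)^2$. This proves uniqueness.

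Near $\Sigma_0$, the lower bound $S_n(\Sigma)$ is attained in the limit. For positive semidefinite $\Sigma$ near $\Sigma_0$, write $f_\Sigma(x)^2=(a+bx)^2+c^2x^2$ with $(a,b,c)$ near $(1,0,0)$. Let $r_j$ be the $j$-th Rademacher function and put $B_j=(aq,(b+cr_j)q)$. Then $B_jz=w_jq$ with $w_j=a+bx+cxr_j>0$. The warpings with $\dot\gamma_j=w_j^2/f_\Sigma(x)^2$ tend uniformly to the identity, so
$$\|(f_\Sigma(x)q)*\gamma_j-B_jz\|=\|w_j(q\circ\gamma_j-q)\|\to0 .$$
Hence $R_{P_n}(B_j)\to S_n(\Sigma)$.

It follows that the Gram matrix $\tilde\Sigma_n$ of $\tilde B_n$ satisfies $S_n(\tilde\Sigma_n)\le\inf S_n+o_p(1/n)$, where the infimum is over a fixed neighbourhood of $\Sigma_0$ in the positive semidefinite cone. In particular $\tilde\Sigma_n=O_p(1)$, and the uniform law of large numbers gives $\tilde\Sigma_n\to\Sigma_0$ in probability.

We are left with a smooth three-parameter least squares problem, in which
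$$f_\Sigma(x)=1+\tfrac12z^\top(\Sigma-\Sigma_0)z+O(|\Sigma-\Sigma_0|^2).$$
Its quadratic expansion gives $\tilde\Sigma_n-\Sigma_0=O_p(n^{-1/2})$. The rescaled estimator then converges to the minimizer of the limiting quadratic over the tangent cone at $\Sigma_0$ (Geyer, 1994). That cone is the half-space on which the last diagonal entry is non-negative.

Asymptotically, we thus regress $\lambda-1$ on $(\frac12,X,\frac12X^2)$ with a sign constraint on the last coefficient, which is $\|\tilde\beta_1\|^2$. The constrained coefficient is the positive part of the unconstrained one. The latter is asymptotically normal with variance $\sigma^2/\operatorname{Var}(X^2/2)=45\sigma^2$. ∎
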